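# On the Instance-Wise Sample Complexity of Exact Ranking under Strong Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy pairwise comparisons a given instance of exact ranking requires. For a preference matrix $P$ with strong stochastic transitivity (SST), let $L(P,\delta)$ be the least expected number of comparisons used on a random relabeling of $P$ by an algorithm that is $\delta$-correct on all SST instances. We show that the gaps between adjacent items do not determine this quantity. What matters is $\Gamma_i$, the largest Hellinger-type distance between the performances of ranks $i$ and $i+1$ against a common opponent. With $w_i=\Gamma_i^{-2}$ and $W=\sum_iw_i$, we prove
$$L(P,\delta)=\Theta\Big(\sum_i w_i\log\frac{W}{\delta w_i}\Big)$$
for all $\delta\le1/4$ and every SST matrix whose adjacent rows have bounded odds ratios. Without that condition, the upper bound still holds and is tight within a factor $O(\log(n/\delta))$. For the same matrices, we also determine the complexity when the algorithm must be correct under weak stochastic transitivity. Our algorithm is tuned by three numbers for each pair of adjacent ranks and has no information about which item holds which rank. Some tuning is necessary: for constant $\delta$, every fixed algorithm loses a factor $\Omega(n)$ on some matrix.

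## 1 Introduction

### 1.1 Background and motivation

In active ranking, a learner repeatedly selects two items, observes a noisy winner, and must eventually output the true order. One reason to study exact ranking is that it admits bounds that reflect the difficulty of the instance at hand.

Ren, Liu, and Shroff [1] gave such bounds in terms of gaps. Under SST, their algorithm uses $O(\sum_i\Delta_i^{-2}(\log\log\Delta_i^{-1}+\log(n/\delta)))$ comparisons, where $\Delta_i$ is the advantage of rank $i$ over rank $i+1$. They also proved a lower bound of the same form for algorithms with no knowledge of the gaps, when $\delta$ is polynomially small or the gaps are not too unequal.

Gaps describe only what happens when two adjacent items meet. Two players can be almost evenly matched against each other and still perform very differently against a third. Under SST, that third player is a *witness* to their order. A learner that has already guessed the ranking can verify each adjacent pair with its best witness.

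It is much less clear that witnesses help to *find* the ranking. A pair may have only one or two useful witnesses among $n$ items. Identifying these may require their own witnesses, and the dependencies can be cyclic.

We show that this circularity costs only a constant factor. The result is an explicit formula for the instance-wise complexity, valid at every confidence level $\delta\le1/4$ and for arbitrarily unequal noise.

### 1.2 Models and problem statement

There are $n\ge2$ items. Item $x$ has an unknown rank $r(x)\in[n]$, and rank 1 is the best. Comparisons are independent, and $x$ beats $y$ with probability $p_{x,y}=P_{r(x),r(y)}$. The matrix $P$ is indexed by ranks and satisfies $P_{j,l}+P_{l,j}=1$. An *instance* consists of $P$ and a labeling $\sigma=r^{-1}$. A comparison of an item with itself is a fair coin toss.

We always assume *weak stochastic transitivity* (WST), namely $P_{j,l}>1/2$ for $j<l$. The matrix satisfies SST if also $P_{j,l}\ge\max\{P_{j,k},P_{k,l}\}$ for $j<k<l$. SST implies
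$$P_{1,k}\ge P_{2,k}\ge\dots\ge P_{n,k}\qquad\text{for all }k.\tag{1}$$

**Definition 1 (Instance-wise complexity).** Let $\mathcal C\in\{\mathrm{SST},\mathrm{WST}\}$. An algorithm is *$\delta$-correct on $\mathcal C$* if, on every instance in $\mathcal C$, it stops and outputs $\sigma$ with probability at least $1-\delta$. Its *cost on $P$* is its expected number of comparisons when $\sigma$ is uniformly random. We write $L_{\mathcal C}(P,\delta)$ for the infimum of this cost over all algorithms that are $\delta$-correct on $\mathcal C$.

This is the order-oblivious notion of [7, 8]. The infimum allows an algorithm to be tuned to $P$, but the algorithm must remain correct on the whole class.

We call $i\in[n-1]$ a *cut*; it separates ranks $i$ and $i+1$. Its gap is $\Delta_i=P_{i,i+1}-1/2$. Let $\phi(p)=\arcsin\sqrt p$, and define
$$\Gamma_i=\max_{k\in[n]}\big(\phi(P_{i,k})-\phi(P_{i+1,k})\big),\qquad w_i=\Gamma_i^{-2},\qquad W=\sum_iw_i,$$
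$$H(\delta)=\sum_iw_i\log\frac{W}{\delta w_i},\qquad D=\sum_i\Delta_i^{-2}.$$
Logarithms are natural. Since $\phi'\ge1$, the choice $k=i+1$ gives $\Gamma_i\ge\Delta_i$. If the entries are bounded away from 0 and 1, then $\Gamma_i$ has the order of $\max_k(P_{i,k}-P_{i+1,k})$.

**Definition 2 (Regularity).** $P$ is *$K$-regular* if its entries lie in $(0,1)$ and, for all $i$ and $k$,
$$\frac{P_{i,k}}{1-P_{i,k}}\le K\,\frac{P_{i+1,k}}{1-P_{i+1,k}}.$$

Every matrix with entries in $[\kappa,1-\kappa]$ is $\kappa^{-2}$-regular. A multinomial logit (MNL) matrix $P_{j,l}=\theta_j/(\theta_j+\theta_l)$ is $K$-regular if $\theta_i/\theta_{i+1}\le K$ for all $i$.

### 1.3 Main results

First, we determine the instance-wise complexity for both notions of correctness.

**Theorem 1.** There are absolute constants $c,C>0$ such that, for every $K$-regular SST matrix $P$ and every $\delta\in(0,1/4]$,
$$\frac{c\,H(\delta)}{1+\log K}\le L_{\rm SST}(P,\delta)\le C\,H(\delta),$$
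$$\frac{c\,H(\delta)}{1+\log K}+cD\log\frac1\delta\le L_{\rm WST}(P,\delta)\le C\Big(H(\delta)+D\log\frac1\delta\Big).$$
Without regularity, both upper bounds still hold, and $L_{\rm SST}(P,\delta)\ge cW\ge cH(\delta)/\log(n/\delta)$.

Second, the upper bounds come from an explicit algorithm that needs only three numbers per cut: the rank of a witness and bounds on two winning probabilities. Wrong numbers affect its cost but not its correctness (Theorem 9).

Third, dependence on $P$ cannot be avoided. For constant $\delta$, every fixed algorithm exceeds $L_{\rm SST}$ by a factor $\Omega(n)$ on some matrix (Proposition 4).

**Example 1.** Let $n\ge3$ and $0<\Delta\le1/8$. Set $P_{j,j+1}=1/2+\Delta$, and set $P_{j,l}=3/4$ for $l\ge j+2$. This is a noisy version of the "Type-Easy" instance of [1]. Rank $i+2$ or rank $i-1$ witnesses cut $i$ with $\Gamma_i=\Theta(1)$. Hence
$$L_{\rm SST}=\Theta\big(n\log(n/\delta)\big),\qquad L_{\rm WST}=\Theta\big(n\log n+n\Delta^{-2}\log(1/\delta)\big).$$
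The upper bound of [1] is at least of order $n\Delta^{-2}\log(n/\delta)$ here, and that of [6] is at least of order $n^2$. There is no conflict with the lower bound of [1], which concerns algorithms without knowledge of the gaps.

**Example 2.** Under MNL, $\phi(P_{j,l})$ is a $1/4$-Lipschitz function of $\log\theta_j$. If the ratios $\theta_i/\theta_{i+1}$ are bounded, it follows that $\Gamma_i=\Theta(\Delta_i)$. Both complexities are then $\Theta(\sum_i\Delta_i^{-2}\log(D\Delta_i^2/\delta))$. This has the form of the general lower bound in [1], without its iterated logarithm.

## 2 Related works

The authors of [2] showed that sorting takes $\Theta(n\Delta^{-2}\log(n/\delta))$ comparisons in the worst case when every pair has a known advantage $\Delta$. The authors of [1] treated unknown and unequal gaps. Their lower bound contains the term $\min\{\sum_i\Delta_i^{-2}\log(1/x_i):\sum_ix_i\le1\}$, which is the model for our $H(\delta)$. Approximate ranking under SST and a triangle inequality was studied in [3], and exact ranking under WST alone in [4]. These bounds depend on direct gaps or on a tolerance. In contrast, $H(\delta)$ can stay bounded as all adjacent gaps tend to zero.

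Comparisons with third items have been used before. The algorithm of [5] uses random opponents. The authors of [6] exploit (1) and obtain, up to logarithmic factors, the bound $\sum_in/\|P_{i,\cdot}-P_{i+1,\cdot}\|_2^2$ by searching for good opponents separately for each pair. In contrast, our algorithm uses the fact that the opponents are themselves being ranked. Instance-wise comparisons of algorithms under SST appear in [9], for top-$k$ selection from passive data.

For best-arm identification, Chen and Li [8] conjectured an entropy formula for the order-oblivious complexity, and it was recently proved [10, 11]. Theorem 1 is a counterpart for ranking. The additional difficulty is that the most informative experiment for a pair involves another item whose identity is unknown.

We borrow several ideas. Lower bounds averaged over relabelings appear in [8, 12]. Splitting one group of items with a pivot from another is the basis of nuts-and-bolts sorting [13]. Repeatedly halving the displacement of items appears in [14], and correcting earlier search errors at later steps appears in [1, 2]. The separation of search from verification follows [15].

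## 3 Lower bound analysis

Let $\sigma^i$ be the labeling obtained from $\sigma$ by exchanging the items of ranks $i$ and $i+1$. Let $N$ be the total number of comparisons, and let $N_i$ count those that involve at least one of these two items. Then $\sum_iN_i\le4N$. Let $O_\sigma$ be the event that the algorithm stops and outputs $\sigma$. We write $\mathrm{kl}$ for the divergence between Bernoulli laws and use the identity
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos(\phi(p)-\phi(q)).\tag{2}$$

We also use the standard change-of-measure inequality [16]. Consider two instances with laws $\mathbb P,\mathbb P'$ and winning probabilities $p,p'$. If $\mathbb EN<\infty$, then for every output event $O$,
$$\sum_{\{x,y\}}\mathbb E[N_{x,y}]\,\mathrm{kl}(p_{x,y},p'_{x,y})\ge\mathbb P(O)\log\frac1{\mathbb P'(O)}-\log2,\tag{3}$$
where $N_{x,y}$ counts the comparisons of $x$ with $y$.

### 3.1 Generic lower bound

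**Theorem 2 (Lower bound under SST).** Let $P$ satisfy SST and let $\delta\le1/4$. An algorithm that succeeds with probability at least $1-\delta$ on every relabeling of $P$ has cost at least $W/1024$. If $P$ is $K$-regular, its cost is also at least $H(\delta)/(64(3+\log K))$.

*Proof.* We may assume that the cost is finite. Passing from $\sigma$ to $\sigma^i$ changes only the comparisons counted by $N_i$. It changes $\phi$ of each winning probability by at most $2\Gamma_i$, where the factor 2 covers the direct comparison.

*Regular matrices.* The inequality $\log s\le s-1$ gives
$$t\log t-t+1\le(3+\max\{0,\log t\})(\sqrt t-1)^2.$$
To check this, put $t=s^2$, and for $s\ge1$ first split $s^2=(s-1)^2+(2s-1)$. By regularity, every outcome has likelihood ratio at most $K$. Together with (2), this bounds the divergence of each changed comparison by $4(3+\log K)/w_i$.

Let $x_i$ be the average of $\mathbb P_{\sigma^i}(O_\sigma)$ over $\sigma$. The exchange is an involution, so $x_i$ is also the average of $\mathbb P_\sigma(O_{\sigma^i})$. For fixed $\sigma$, the events $O_{\sigma^i}$ are disjoint errors. Hence $\sum_ix_i\le\delta$.

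Apply (3), average over $\sigma$, and use Jensen's inequality. Since $x_i\le1/4$,
$$\frac{4(3+\log K)}{w_i}\,\mathbb EN_i\ge\frac34\log\frac1{x_i}-\log2\ge\frac14\log\frac1{x_i}.$$
Subject to $\sum_ix_i\le\delta$, the sum $\sum_iw_i\log(1/x_i)$ is minimized at $x_i=\delta w_i/W$, where it equals $H(\delta)$. Summing over $i$ proves the second claim.

*General matrices.* Fix $\sigma$ and $i$, and let $\tau=\lfloor w_i/64\rfloor$. Halt the algorithm just before $N_i$ would exceed $\tau$. By (2), each changed comparison has Hellinger affinity at least $1-2\Gamma_i^2$. By induction on the horizon, the two halted transcripts have affinity at least $1-2\tau\Gamma_i^2$. Their total variation distance is therefore at most $2\Gamma_i\sqrt\tau\le1/4$.

It follows that $\mathbb P_\sigma(O_\sigma,\ N_i\le\tau)\le\delta+1/4\le1/2$. Thus $\mathbb P_\sigma(N_i>\tau)\ge1/4$ and $\mathbb E_\sigma N_i\ge w_i/256$. Sum over $i$. ∎

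### 3.2 Lower bound for algorithms that are correct under WST

Without SST, a witness no longer certifies an order. The following term also appears in [1].

**Proposition 3.** For $\delta\le1/4$, we have $L_{\rm WST}(P,\delta)\ge\frac1{16}D\log(1/\delta)$.

*Proof.* Change only the probability that rank $i$ beats rank $i+1$, making it $1/2-\epsilon$. The result is a WST instance with ranking $\sigma^i$. Apply (3), let $\epsilon\to0$, and use $\mathrm{kl}(1/2+\Delta_i,1/2)\le4\Delta_i^2$. This pair must be compared at least $\frac1{16}\Delta_i^{-2}\log(1/\delta)$ times in expectation. ∎

### 3.3 Discussions on prior knowledge

**Proposition 4.** Let $n\ge4$ and $\delta\le1/4$. For every algorithm that is $\delta$-correct on SST, there is an SST matrix $P$ with entries in $[1/4,3/4]$ on which its cost is $\Omega\big(nH(\delta)/\log(1/\delta)\big)$.

*Proof.* Let $s_1=2$, let $s_j=j$ for $j\ge2$, and put $P^0_{j,l}=1/2+(s_l-s_j)/(8n)$. In this auxiliary matrix the first two ranks are tied.

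For $k\ge3$, obtain $P^k$ by adding $\epsilon$ to entry $(1,k)$, adding $\epsilon/\sqrt n$ to entry $(1,2)$, and adjusting the transposed entries. For $\epsilon\le1/(8n)$ this matrix satisfies SST, with $w_1\le\epsilon^{-2}$ and $w_i\le64n^2$ for $i\ge2$. If $\epsilon$ is small enough in terms of $n$, then $H(\delta)=O(\epsilon^{-2}\log(1/\delta))$.

Run the algorithm on a random relabeling of $P^0$ for at most $T=\lfloor(n-2)/(400\epsilon^2)\rfloor$ comparisons. By symmetry, it outputs the labeling with probability at most $1/2$. For some $k\ge3$, it compares ranks 1 and $k$ at most $T/(n-2)$ times in expectation.

For this $k$, the joint laws of labeling and transcript under $P^0$ and $P^k$ have divergence at most $\frac{16}3\cdot\frac2{400}$. By Pinsker's inequality, their total variation distance is less than $1/8$. On $P^k$, the algorithm therefore succeeds within $T$ comparisons with probability at most $5/8$. Its cost is at least $T/8$. ∎

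## 4 Algorithms and the upper bound

The algorithm takes a *witness profile* $(k_i,u_i,\Gamma_i)_{i\in[n-1]}$, where $k_i\in[n]$ and $0<\Gamma_i\le\pi/2$. An SST instance *fits* the profile if
$$\phi(P_{i+1,k_i})\le u_i\quad\text{and}\quad\phi(P_{i,k_i})\ge u_i+\Gamma_i\qquad\text{for all }i.$$
In this section $w_i$, $W$, and $H$ are computed from the profile. Every SST matrix fits a profile with the values $\Gamma_i$ of Section 1.2. We put
$$E=H(1/e)=\sum_iw_i\log(eW/w_i).$$
The proofs for this section are in the appendix.

**Basic idea.** The algorithm keeps a position $c_x$ for each item and halves the typical error $|c_x-r(x)|$ in each round. When this error has order $m$, it needs only one pivot for every $m$ ranks. The witness for that pivot typically lies among $O(m)$ candidates, and the pivot is then used on $O(m)$ items. Finding a pivot thus costs about as much as using it.

To lose only a constant factor, most tests must have constant error probability, so many items are misplaced along the way. We control the number of misplaced items that cross any one position, and let each item correct itself in later rounds.

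### 4.1 Scores and rounds

The *score* of $x$ against $y$ for cut $i$ is
$$s_i(x,y)=\frac{\phi(p_{x,y})-u_i}{\Gamma_i}.$$
By (1), it is nonincreasing in $r(x)$. The item $y$ of rank $k_i$ is the *witness* of cut $i$. On a fitting instance it satisfies $s_i(x,y)\ge1$ for $r(x)\le i$, and $s_i(x,y)\le0$ for $r(x)>i$.

**Subroutine 1: Score-Estimation, SE$(i,x,y,\beta)$.** Compare $x$ with $y$ a total of $\lceil100w_i\log(2/\beta)\rceil$ times. Return $\hat s=(\phi(\hat p)-u_i)/\Gamma_i$, where $\hat p$ is the fraction won by $x$.

We call the estimate *accurate* if $|\hat s-s_i(x,y)|<0.1$.

**Lemma 5 (Theoretical performance of SE).** On any instance, the estimate is accurate with probability at least $1-\beta$.

Let $M$ be the least power of two with $M\ge n$. The rounds are indexed by $m=M/2,M/4,\dots,1$. In round $m$, let $A=\lfloor(n-1)/m\rfloor$. For $a\in[A]$, let $i_a$ be a cut of least weight in $((a-1)m,am]$, and put $v_a=w_{i_a}$. For $b\in\mathbb Z$, define
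$$q(b)=\max_{a\in[A]}\frac{v_a}{W(1+|a-b|)^2},\qquad h=\lceil m/10\rceil,\qquad\gamma(b)=q(b)^{1/h}.$$
The number $q(b)$ is the share of the failure probability assigned to position $bm$. Since $\sum_av_a\le W/m$,
$$\frac{v_a}W\le q(a),\qquad q(b)\le\min\{1,(1+|b-b'|)^2q(b')\},\qquad\sum_{b\in\mathbb Z}q(b)\le\frac3m.\tag{4}$$
Throughout, $\eta\le1/2$ is a small absolute constant, fixed in the proof of Lemma 8.

The *span* of $x$ is the closed interval between $c_x$ and $r(x)$. An item is *lost at scale $m$* if $|c_x-r(x)|\ge3m$. The positions are *tidy at scale $m$* if every multiple of $m$ lies in the spans of fewer than $m/10$ items that are lost at that scale.

### 4.2 Selecting pivots

A pivot need not be the witness itself. In round $m$, an item $y$ is a *valid pivot* for cut $i$ if
$$s_i(x,y)\ge0.6\ \text{ whenever }r(x)\le i-m+1,\qquad s_i(x,y)\le0.4\ \text{ whenever }r(x)\ge i+m.$$

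We test a candidate by estimating how many items score highly against it. Let $z^-$ be the largest multiple of $2m$ that is at most $i-7m$. Let $z^+$ be the smallest multiple of $2m$ that is at least $i+7m$. Put
$$X=\{x:z^-<c_x\le z^+\},\qquad B=|\{x:c_x\le z^-\}|.$$
Place the items of $X$ in $32m$ slots, leaving the other slots empty. If $|X|>32m$, the search gives up.

A *trial of $y$* draws $10^5$ slots uniformly with replacement and calls SE$(i,x,y,10^{-3})$ for each item $x$ drawn. Let $f^+$ be the fraction of draws with $\hat s\ge0.8$, and let $f^-$ be the fraction with $\hat s>0.2$. Empty slots satisfy neither condition. The trial *passes* if
$$B+32mf^+>i-m/2\qquad\text{and}\qquad B+32mf^-<i+m/2.$$

We use Median Elimination [17]. Given $s$ Bernoulli arms and $\beta\le1/2$, it makes $O(s\log(1/\beta))$ pulls. With probability at least $1-\beta$, it returns an arm whose mean is within $0.1$ of the largest mean.

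**Subroutine 2: Pivot-Selection, PS$(a)$.** Put $i=i_a$. For $t=1,2,\dots$:

1. Take as candidates the items $y$ with $|c_y-k_i|\le2^tm$. If there are none, go to the next $t$.
2. Run Median Elimination on the candidates with $\beta=8^{-t}$, using trials as pulls. Call the result $y$.
3. Run $\lceil6\log(8^t/(\eta q(a)))\rceil$ new trials of $y$. If more than half pass, return $y_a=y$.

**Lemma 6 (Theoretical performance of PS).** Suppose that the instance fits the profile and the positions are tidy at scale $2m$. Then PS$(a)$ does not give up, and it returns an invalid pivot with probability at most $\eta q(a)$. Its expected number of comparisons is
$$O\Big((1+d)^2\,v_a\big(m+\log(1/q(a))\big)\Big),$$
where $d=|c_y-r(y)|/m$ for the witness $y$ of cut $i_a$.

### 4.3 Walking along the pivots

To *query* index $a\in[A]$ for item $x$ with error $\beta$, call SE$(i_a,x,y_a,\beta)$. The answer is *up* if $\hat s\ge1/2$, and *down* otherwise. Indices $a\le0$ always answer *down*, and indices $a>A$ always answer *up*. These artificial answers are free and count as accurate.

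**Subroutine 3: Walking-Relocation, WR$(x)$.**

1. Start at index $a_0=c_x/m$.
2. At step $t=1,2,\dots$, query the current index with error $\eta^t\gamma(a_0)$. Stop if the answer differs from the previous one. Otherwise, decrease the index by one after *up*, and increase it by one after *down*.
3. The last two answers are *down* at some index $a-1$ and *up* at $a$. Set $c_x\leftarrow am$.

The tests become more reliable as the walk gets longer. A badly misplaced item therefore recovers within one round with probability at least $1-2\eta$, however far it has to travel.

**Lemma 7 (Theoretical performance of WR).** Suppose that all pivots of round $m$ are valid, and let $d=|c_x-r(x)|/m$ before the call. For $\xi\ge0$, let $F_x(\xi)$ be the event that some estimate in the call is inaccurate and the new position is at distance at least $\xi m$ from $r(x)$.

(i) If all estimates are accurate, then $x$ is not lost at scale $m$ after the call. If also $m=1$, its new position is $r(x)$.

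(ii) For an absolute constant $C_1$ that does not depend on $\eta$,
$$\mathbb P(F_x(\xi))\le C_1\eta\,\gamma(a_0)\Big(\frac{1+d}{1+d+\xi}\Big)^6.$$

(iii) The expected number of comparisons made at index $a\in[A]$ is
$$O\left(v_a\big(1+\log(1/\gamma(a))\big)\frac{(1+d)^3}{(1+|a-r(x)/m|)^2}\right).$$

**Subroutine 4: Coarse-to-Fine-Search (CFS).**

1. Set $c_x=0$ for every item.
2. For $m=M/2,\dots,1$, call PS$(a)$ for all $a\in[A]$, and then call WR$(x)$ for all items $x$.
3. Return the items sorted by position.

CFS gives up if it would use more than $C_3E$ comparisons, for a large absolute constant $C_3$. For this count, each empty slot drawn and each self-comparison is charged as one comparison.

**Lemma 8 (Theoretical performance of CFS).** CFS always uses $O(E)$ comparisons. On a fitting instance, it returns the true ranking with probability at least $3/4$.

### 4.4 The ranking algorithm

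A proposed ranking $x_1,\dots,x_n$ is checked with error $\beta$ in one of two ways.

*Witness check.* For each $i$, estimate $s_i(x_i,x_{k_i})$ and $s_i(x_{i+1},x_{k_i})$ by SE, each with error $\beta w_i/(2W)$. Accept if, for every $i$, the first estimate exceeds the second by at least $1/2$.

*Direct check.* This version also takes numbers $\Delta_i\in(0,1/2]$, with $D=\sum_i\Delta_i^{-2}$. For each $i$ in turn, start a product at 1 and compare $x_i$ with $x_{i+1}$ repeatedly. Multiply by $1+\Delta_i$ when $x_i$ wins and by $1-\Delta_i$ when it loses, until the product reaches $1/\beta$. Accept if all cuts finish within $4D(1+\log(1/\beta))$ comparisons in total, and reject otherwise.

**Algorithm 5: Witness-Ranking.** Run the following two processes, alternating their comparisons, and return the first output.

1. For $j=1,2,\dots$, run CFS. If it returns a ranking, check it with error $\delta_j=\delta/(4j^2)$, and output it if it is accepted.
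2. Run Iterative-Insertion-Ranking [1] with error $\delta/2$.

From [1] we use only that the second process is $(\delta/2)$-correct on WST.

**Theorem 9 (Theoretical performance of Witness-Ranking).** Fix any profile and any $\delta\le1/4$.

(a) With the witness check, the algorithm is $\delta$-correct on SST. On every fitting instance it uses $O(H(\delta))$ comparisons in expectation.

(b) With the direct check, the algorithm is $\delta$-correct on WST. On every fitting instance with $P_{i,i+1}\ge1/2+\Delta_i$ for all $i$, it uses $O(E+D\log(1/\delta))$ comparisons in expectation.

We have $E\le H(\delta)\le W\log(n/\delta)$ and $L_{\rm WST}\ge L_{\rm SST}$. Theorem 1 therefore follows from Theorem 2, Proposition 3, and Theorem 9.

## 5 Conclusion

For SST matrices with bounded adjacent odds ratios, the instance-wise complexity of exact ranking is determined, up to constants, by the best witness of each adjacent pair. Direct gaps add a further term only when the algorithm must also be correct without SST. We did not optimize the constants. A constant-factor formula without the regularity condition, and a formula for matrices that satisfy only WST, are not provided here.

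## Appendix: Proofs for Section 4

### A.1 Proof of Lemma 5

By Jensen's inequality and (2),
$$\mathrm{kl}(p',p)\ge-2\log\cos(\phi(p')-\phi(p))\ge(\phi(p')-\phi(p))^2.$$
By the Chernoff bound, $N$ comparisons give $|\phi(\hat p)-\phi(p)|\ge\Gamma_i/10$ with probability at most $2\exp(-N\Gamma_i^2/100)\le\beta$. ∎

### A.2 Proof of Lemma 6

*Counting items.* Let $z<z'$ be multiples of $2m$, and consider an item positioned in $[z,z']$. Either its rank lies in $[z-6m,z'+6m]$, or it is lost at scale $2m$ and its span contains $z$ or $z'$. By tidiness, there are at most $z'-z+14m$ such items. Since $z^+-z^-\le18m$, we get $|X|\le32m$. Likewise, attempt $t$ has $O(2^tm)$ candidates.

For an integer $\rho\in[i-m,i+m]\cap[0,n]$,
$$B+|\{x\in X:r(x)\le\rho\}|-\rho=|\{x:c_x\le z^-,\ r(x)>\rho\}|-|\{x:c_x>z^+,\ r(x)\le\rho\}|.$$
The two sets on the right consist of lost items whose spans contain $z^-$ and $z^+$, respectively. Therefore
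$$\big|B+|\{x\in X:r(x)\le\rho\}|-\rho\big|<m/5.\tag{5}$$

*One trial.* Put $Z^\pm=B+32mf^\pm$. Inaccurate estimates affect each mean by at most $0.032m$, and $m/5+0.032m<m/4$. We consider three cases.

- If $y$ is the witness, an accurate estimate meets either threshold exactly when $r(x)\le i$. By (5), both means are within $m/4$ of $i$.
- If $y$ violates the first validity condition, monotonicity gives $s_i(x,y)<0.6$ whenever $r(x)>i-m$. By (5), $\mathbb EZ^+<i-3m/4$.
- If $y$ violates the second condition, then $s_i(x,y)>0.4$ whenever $r(x)\le i+m$. By (5), $\mathbb EZ^->i+3m/4$.

By Hoeffding's inequality, a deviation of $m/4$ in a given direction has probability at most $\exp(-2\cdot10^5/128^2)<0.05$. So the witness passes with probability at least $0.9$, and an invalid pivot passes with probability at most $0.1$.

*The loop.* Again by Hoeffding's inequality, step 3 accepts an invalid pivot with probability at most $\eta q(a)8^{-t}$. Summing over $t$ gives the error bound. The same quantity bounds the probability of rejecting a candidate whose pass probability is at least $0.8$.

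Once $2^t\ge d$, the witness is a candidate. Attempt $t$ then ends the loop with probability at least $1-2\cdot8^{-t}$. Attempt $t$ uses $O(t2^t(m+\log(1/q(a))))$ trials, each costing $O(v_a)$ comparisons. The factors $t2^t$ sum to $O((1+d)^2)$ up to the first $t$ with $2^t\ge d$, and their expected sum after that is $O(1)$. ∎

### A.3 Proof of Lemma 7

By validity, an accurate answer at index $a$ is
$$\textit{up}\ \text{ if }r(x)\le(a-2)m,\qquad\textit{down}\ \text{ if }r(x)\ge(a+1)m.\tag{6}$$
The artificial indices also satisfy (6). For $m=1$, an accurate answer is *up* exactly when $r(x)\le a$.

(i) Accurate answers *down* at $a-1$ and *up* at $a$ imply $(a-3)m<r(x)<(a+1)m$. For $m=1$, they imply $r(x)=a$.

(ii) Let $T$ be the number of steps. At a step $t\ge d+3$, an accurate answer stops the walk by (6), whichever direction it is moving in. Hence
$$\mathbb P(T>t)\le\eta^t\gamma(a_0)\qquad\text{for integers }t\ge d+3.\tag{7}$$

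The probability of any inaccurate estimate is at most $2\eta\gamma(a_0)$. This proves the claim for $\xi<2d+6$, because then $(1+d+\xi)/(1+d)\le7$.

For $\xi\ge2d+6$, the event $F_x(\xi)$ forces $T-1\ge\xi-d\ge\xi/2$. By (7) with $t=\lceil\xi/2\rceil$, its probability is at most $\eta\gamma(a_0)2^{1-\xi/2}$. This suffices because $2^{1-\xi/2}(1+\xi)^6$ is bounded.

(iii) Index $a$ can be visited only at step $t=1+|a-a_0|$. By (4), $\log(1/\gamma(a_0))\le\log(1/\gamma(a))+2\log t$. The visit therefore costs $O(t\,v_a(1+\log(1/\gamma(a))))$ comparisons.

Since $1+|a-r(x)/m|\le t+d$, it remains to show that $t(t+d)^2\,\mathbb P(T\ge t)=O((1+d)^3)$. This is immediate if $t<d+4$. Otherwise $t+d\le2t$, and (7) gives $\mathbb P(T\ge t)\le2^{1-t}$. ∎

### A.4 Proof of Lemma 8

Consider CFS without its budget. A *failure* is any of the following:

- an invalid pivot;
- positions that are not tidy at scale $m$ after round $m$;
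- an inaccurate estimate in a call of WR in round $m=1$.

If no failure occurs, the output is correct by Lemma 7(i). Let $G_m$ be the event that no failure occurs before the calls of WR in round $m$, and let $G_M$ be the whole space. Write
$$Y_x^{(m)}=(1+|c_x-r(x)|/m)^4$$
for the value after round $m$. Initially $Y_x^{(M)}\le16$, and no item is lost at scale $M$. In round $m$, the displacement $d$ of item $x$ in Lemmas 6 and 7 satisfies $(1+d)^4\le16Y_x^{(2m)}$.

**Step 1: Joint moments.** We claim that, for every set $S$ of items,
$$\mathbb E\Big[\mathbf 1_{G_m}\prod_{x\in S}Y_x^{(m)}\Big]\le512^{|S|}.\tag{8}$$
Condition on a history in $G_m$ just before the calls of WR. These calls are then independent. By Lemma 7(i) and (ii), the conditional mean of $Y_x^{(m)}$ is at most
$$256+\mathbb P(F_x(0))+\int_0^\infty4(1+\xi)^3\,\mathbb P(F_x(\xi))\,d\xi\le256+3C_1\eta(1+d)^4.$$
If $48C_1\eta\le1/2$, this is at most $256+Y_x^{(2m)}/2$. Since $G_m\subseteq G_{2m}$, the left side of (8) is at most
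$$\mathbb E\Big[\mathbf 1_{G_{2m}}\prod_{x\in S}\big(256+Y_x^{(2m)}/2\big)\Big].$$
Expanding the product proves (8) by induction on the rounds. This argument allows the pivots to depend on all earlier errors.

**Step 2: Probability of failure.** Fix a round $m$ and an integer $b$, and put $\xi_x=|b-r(x)/m|$. If $x$ ends the round lost and its span contains $bm$, then $F_x(\xi_x)$ occurs.

We have $|a_0-b|\le d+\xi_x$, so (4) gives $\gamma(a_0)\le\gamma(b)(1+d+\xi_x)^2$. Under the conditioning of Step 1, Lemma 7(ii) yields
$$\mathbb P(F_x(\xi_x))\le C_1\eta\,\gamma(b)\frac{(1+d)^6}{(1+d+\xi_x)^4}\le16C_1\eta\,\gamma(b)\frac{Y_x^{(2m)}}{(1+\xi_x)^2}.\tag{9}$$
The ranks are distinct integers, so
$$\sum_x(1+\xi_x)^{-2}\le1+2m\le3m.\tag{10}$$

A violation of tidiness at $bm$ requires $h$ of these events. Take a union bound over sets of $h$ items, and apply conditional independence, (8), (9), and (10). The probability that $G_m$ holds and tidiness fails at $bm$ is at most
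$$\frac{\big(48\cdot512\,C_1\eta\,m\,\gamma(b)\big)^h}{h!}\le(C_2\eta)^h\,q(b),\qquad C_2=480\cdot512\,e\,C_1.$$
Here we used $h!\ge(h/e)^h$, $m\le10h$, and $\gamma(b)^h=q(b)$.

By (4), the values $q(b)$ sum to at most 6 over all $b$ and all rounds. If $C_2\eta\le1$, the first failure is therefore a tidiness failure with probability at most $6C_2\eta$. By Lemma 6, it is an invalid pivot with probability at most $6\eta$.

For $m=1$, apply (9) with $b=r(x)$, so that $\xi_x=0$ and $\gamma=q$. By (4) and (8), the probability that $G_1$ holds and some call of WR has an inaccurate estimate is at most $C_2\eta$.

We now fix $\eta$ with $(7C_2+6)\eta\le1/8$. This meets all the conditions above, and the total failure probability is at most $1/8$.

**Step 3: Cost before failure.** Combine Lemmas 6 and 7(iii) with (8) for single items and with (10). Up to the first failure, the expected cost of selecting and using pivot $a$ in round $m$ is
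$$O\big(v_a(m+\log(1/q(a)))\big)=O\big(mv_a+v_a\log(W/v_a)\big).$$
We sum the two terms separately, writing $v_{m,a}$ to display the round.

For the first term, let $\nu(\tau)=|\{i:w_i>\tau\}|$, which is at most $W/\tau$. If $v_{m,a}>\tau$, all $m$ cuts in that block have weight above $\tau$. Hence $\sum_am\mathbf 1\{v_{m,a}>\tau\}$ is at most $\nu(\tau)$, and it vanishes for $m>\nu(\tau)$. Summing over powers of two and integrating over $\tau$ gives
$$\sum_{m,a}mv_{m,a}\le\int_0^W\nu(\tau)\Big(1+\log_2\frac W\tau\Big)d\tau=\sum_iw_i\Big(1+\log_2\frac{eW}{w_i}\Big)=O(E).$$

For the second term, $g(t)=t\log(eW/t)$ is increasing on $(0,W]$. So $g(v_{m,a})$ is at most the average of $g(w_i)$ over its block, and
$$\sum_{m,a}g(v_{m,a})\le\sum_m\frac Em\le2E.$$

The expected cost up to the first failure is thus $O(E)$. By Markov's inequality, for a large absolute constant $C_3$, the probability of a run that has no failure and exceeds the budget is at most $1/8$. CFS therefore succeeds with probability at least $3/4$. ∎

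### A.5 Proof of Theorem 9

Every wrong ranking has an index $i$ for which $x_{i+1}$ is better than $x_i$.

(a) In attempt $j$, all estimates in the check are accurate with probability at least $1-\delta_j$. Suppose that they are. At an inverted index, (1) makes the difference of the two estimates less than $0.2$, so a wrong ranking is rejected on any SST instance. For the true ranking of a fitting instance, all differences exceed $0.8$, so it is accepted. Attempt $j$ costs $O(H(\delta)+W\log j)$ comparisons.

(b) At an inverted index of any WST instance, the product is a nonnegative supermartingale. By Ville's inequality, it reaches $1/\delta_j$ with probability at most $\delta_j$.

Now suppose that the ranking is true and the gaps are at least $\Delta_i$. The inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ shows that the logarithm of the product has drift at least $\Delta_i^2$. Its increments are at most 1. By Wald's identity, cut $i$ finishes in at most $\Delta_i^{-2}(1+\log(1/\delta_j))$ comparisons in expectation. By Markov's inequality, the check accepts with probability at least $3/4$. Attempt $j$ costs $O(E+D\log(j/\delta))$ comparisons.

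In both cases, the first process outputs a wrong ranking with probability at most $\sum_j\delta_j<\delta/2$. The second process stops with the true ranking with probability at least $1-\delta/2$. The combined algorithm is therefore $\delta$-correct.

On the instances covered by the cost bounds, Lemma 8 shows that each attempt produces an output with probability at least $(3/4)^2>1/2$. Attempt $j$ is thus reached with probability at most $2^{1-j}$. Summing the costs, and doubling to account for the second process, proves both bounds. ∎
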